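# Quasi-polynomial Linear Programs for $L^q$ Norms of Multivariate Polynomials, $1<q<\infty$

Claude

*Autonomous unpublished manuscript*

**Summary.** Restricting a norm-constrained linear problem to polynomials of degree $n$ leaves one nonlinear constraint, the bound on the norm. Fix a real exponent $1<q<\infty$ and a semialgebraic domain, defined over the rationals, in a unit cube of any fixed dimension. We prove that the $L^q$ or $W^{k,q}$ constraint can then be replaced, within a factor $1+\epsilon$, by a linear program with $2^{O(\log^2(n+\log(1/\epsilon)))}$ inequalities. For $L^1$ and $L^\infty$ on a cube of dimension at least two, a power of $1/\epsilon$ is necessary already in degree two. The upper bound comes from a general theorem on convex functions whose Bregman divergence satisfies a quasi-triangle inequality: efficiently computable local models of low accuracy can be merged into one linear program of high accuracy and quasi-polynomial size.

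## 1 Introduction

The oldest way to turn a continuous problem into a linear program is to lay a grid on it, and accuracy $\epsilon$ then costs a power of $1/\epsilon$. Auxiliary variables, studied systematically since Yannakakis [17], can do much better: Ben-Tal and Nemirovski [5] approximate the Euclidean ball of $\mathbb R^d$ with $O(d\log(1/\epsilon))$ inequalities. Such constructions usually rest on symmetries or algebraic identities. An efficient algorithm alone does not guarantee a small linear program [8, 12].

Devolder, Glineur and Nesterov [11] avoid grids by restricting the unknown function to polynomials. Their convergence theory allows Lebesgue and Sobolev spaces with general exponents on domains of $\mathbb R^N$. Their tractable formulations of the norm constraint cover Hilbert spaces and, on an interval, even or infinite exponents. For other exponents $|p|^q$ is singular along the zero set of the unknown $p$, which calls for a cubature rule adapted to the solution.

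In this work, we show that all these adapted rules fit into a single linear program. For fixed $1<q<\infty$ and a fixed rational semialgebraic domain in $[0,1]^N$, its size is quasi-polynomial in the degree and in the number of digits of accuracy (Theorem 3). On a cube with $N\ge2$, this fails for $L^1$ and $L^\infty$ (Theorem 4). The main tool, Theorem 1, converts a search tree described by a small circuit into a linear program, and makes no reference to polynomials. Our bounds concern size only: we make no claim about the time needed to write these programs down.

## 2 Problem class and known formulations

The problem considered in [11] is

$$P^*=\inf_{x\in X}\langle c,x\rangle\ \text{ s.t. }\ \langle a_i,x\rangle=b_i\ \ (i=1,\dots,L),\quad \|x\|_X\le M. \tag{P}$$

We take $X=W^{k,q}(\Omega)$, with $\|x\|_X^q=\sum_{|\beta|\le k}\int_\Omega|D^\beta x|^q$; the case $k=0$ is $L^q(\Omega)$. The domain $\Omega\subset[0,1]^N$ has nonempty interior and is described by sign conditions on finitely many rational polynomials. Let $X_n$ be the space of polynomials of total degree at most $n$, let $\mathcal B_n$ be its unit ball, and let $(\mathrm P_n)$ be the restriction of (P) to $X_n$.

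The *size* of a polyhedron is the least number of inequalities in a linear system that projects onto it. An *$\epsilon$-approximation* of a convex body $K$ is a polyhedron $K'$ with $K\subset K'\subset(1+\epsilon)K$. The closest earlier results are the following.

1. For even $q$, exact quadrature gives a finite $\ell_q$ constraint [11]. Combined with [5], this yields size polynomial in $n$ and $\log(1/\epsilon)$.
2. For $L^\infty$ on an interval, the constraint is semidefinite [11]. A fine grid and the formulation of cyclic polytopes in [7] give linear programs of size $O(\log(n/\epsilon))^{\lfloor n/2\rfloor}$.
3. For other exponents, discretization gives a power of $1/\epsilon$. We know of no published linear or semidefinite approximation of size $\epsilon^{-o(1)}$ in general degree.
4. Linear programs can simulate Boolean circuits [17, 2]. By comparing two runs gate by gate, Hrubeš [16] bounds the nonnegative rank of the matrix of Hamming distances between accepted and rejected inputs, diminished by a sufficiently small margin. That comparison can lose a factor exponential in the depth. We start from the same idea and reduce the loss to a polynomial.

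We use the factorization theorem [17, 8]. Consider a set of points $\xi$ and a set of affine functions $\ell$. If $\ell(\xi)=\sum_{j=1}^r a_j(\xi)b_j(\ell)$ with nonnegative factors, then
$$\{\xi:\ \exists a\ge0,\ \ell(\xi)=\langle a,b(\ell)\rangle\ \ \forall\ell\}$$
has size at most $r$, contains the points, and satisfies all the inequalities $\ell\ge0$. Conversely, a polyhedron of size $r$ with these properties gives such a sum with $r+1$ terms.

## 3 From search trees to linear programs

Fix a parameter $s\ge2$. A *kernel* is a real function on a product $\mathcal X\times\mathcal Y$. We write $F\preceq G$ if $G-F$ is a sum of $2^{O(\log^2s)}$ products $a(x)b(y)$ of nonnegative functions.

Polynomially many such relations can be added, and a relation can be multiplied by a kernel $E\succeq0$. Moreover, $\pm F\preceq\bar F$ and $\pm G\preceq\bar G$ imply $\pm FG\preceq\bar F\bar G$, because
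$$2(\bar F\bar G\pm FG)=(\bar F+F)(\bar G\pm G)+(\bar F-F)(\bar G\mp G).$$
In particular $\pm a(x)b(y)\preceq1$ when $|a|,|b|\le1$. Only boundedly many multiplications will be nested.

### 3.1 Comparing two computations

Consider a Boolean circuit with $S=s^{O(1)}$ gates, listed in stages $0,\dots,H$. Stage $0$ consists of constants. Stage $i\ge1$ consists of the $i$th input, followed by gates that each depend on at most two earlier gates.

Suppose that every $x\in\mathcal X$ and every $y\in\mathcal Y$ carries an input word. Let $\chi_g(x,y)$ indicate that gate $g$ takes different values in the two runs. Let $\delta_i$ be this indicator for the $i$th input, and let $\Delta_i$ be the sum of the $\chi_g$ over stages $0,\dots,i$.

The next lemma provides an approximate equality test whose error is controlled in the order $\preceq$. It uses multilinear extensions and their restrictions to lines, a device from [4, 3].

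**Lemma 1.** *Let $s^{-O(1)}\le\eta\le1/(8S^3)$. There are kernels $E_0=1$ and $E_1,\dots,E_H\succeq0$ such that*

- (a) $E_i\Delta_i\preceq\eta\Delta_i$,
- (b) $\pm\big(E_i-(1-\delta_i)E_{i-1}\big)\preceq3\eta S\Delta_i$,
- (c) $\Delta_i\preceq2S\sum_{j=1}^i\delta_jE_{j-1}$.

*Proof.* Label the gates by distinct points of $\{0,1\}^h$, where $h=O(\log S)$. Take a finite field $\mathbb F$ of polynomial cardinality with $h/(|\mathbb F|-1)\le\eta$. To a run and a gate $g$, attach the multilinear polynomial on $\mathbb F^h$ that equals the gate values at the labels of the gates up to $g$, and vanishes on the rest of $\{0,1\}^h$.

Let $E^{(g)}$ be the fraction of points of $\mathbb F^h$ at which the polynomials of the two runs agree. Splitting according to the point and the two values gives $0\preceq E^{(g)}\preceq1$. Let $E_i$ be $E^{(g)}$ for the last gate $g$ of stage $i$. We claim that
$$\chi_aE^{(g)}\preceq\eta\chi_a\quad\text{for every gate }a\le g. \tag{1}$$
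A uniform point of $\mathbb F^h$ can be drawn as $a+\tau u$, with $u\in\mathbb F^h$ and $\tau\in\mathbb F\setminus\{0\}$ uniform. For fixed $u$, each run gives a polynomial in $\tau$ of degree at most $h$. If $\chi_a=1$, these two polynomials differ at $\tau=0$, so the fraction $\phi_u$ of nonzero $\tau$ at which they agree is at most $\eta$. Hence $\chi_a(\eta-\phi_u)$ is nonnegative. It depends only on the two polynomials, so it is a sum of at most $|\mathbb F|^{2h+2}$ nonnegative products. Averaging over $u$ proves (1), and (a) follows.

When gate $g$ agrees in the two runs, adding it changes both multilinear polynomials by the same amount. Therefore
$$E^{(g)}=(1-\chi_g)E^{(g-1)}+\chi_gE^{(g)} .$$
By (1), the last term lies between $0$ and $\eta\chi_g$ in the order $\preceq$. If $g$ is computed from gates $a$ and $b$, then $\chi_g\preceq\chi_a+\chi_b$, so $0\preceq\chi_gE^{(g-1)}\preceq\eta(\chi_a+\chi_b)$. Summing over stage $i$ gives (b).

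Finally, (b) yields $1-E_i\preceq\sum_{j\le i}\delta_jE_{j-1}+3\eta S^2\Delta_i$. Since $\Delta_i\preceq S$,
$$\Delta_i=E_i\Delta_i+(1-E_i)\Delta_i\preceq(\eta+3\eta S^3)\Delta_i+S\sum_{j\le i}\delta_jE_{j-1},$$
and $\eta+3\eta S^3\le\frac12$ gives (c). □

### 3.2 Tree Theorem

A *search tree of complexity $s$* is a family of possibly empty polytopes $P_v$, indexed by the binary words $v$ of length at most $H\le s$, with two properties:

- $P_{v0}$ and $P_{v1}$ are contained in $P_v$;
- a Boolean circuit with at most $s$ gates returns, on input $v$, a rational system of inequalities whose solution set is bounded and projects onto $P_v$.

Given an affine function $\ell$ and a leaf $w\in\{0,1\}^H$, let $R_i$ be the maximum of $|\ell|$ on $P_{w_1\dots w_i}$, or $0$ if this polytope is empty. Note that $R_0\ge\dots\ge R_H$. We call $\ell$ *isolating* if, for some leaf $w$,
$$\ell\ge0\ \text{ on }P_w\qquad\text{and}\qquad \ell\ge R_{i-1}/s\ \text{ on }P_{w_1\dots w_{i-1}(1-w_i)}\quad(1\le i\le H).$$
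Thus branch and bound can follow a single path, discarding the other child at each step with a relative margin $1/s$.

**Theorem 1 (Tree Theorem).** *For every search tree of complexity $s$, there is a polyhedron of size $2^{O(\log^2s)}$ that contains all the leaf polytopes and on which every isolating function is nonnegative.*

*Proof.* We first normalize the descriptions. By passing to slack variables and solving linear programs, one computes from $v$, with a circuit of polynomial size, a subspace $U_v\subset\mathbb R^{s+1}$ and a linear map $\pi_v$ as follows. The polytope
$$Q_v=\{\alpha\in U_v:\ \alpha_0=1,\ \alpha\ge0\}$$
spans $U_v$ and satisfies $\pi_vQ_v=P_v$, and each coordinate either vanishes on $Q_v$ or has maximum $1$. We take $U_v=\{0\}$ if $P_v$ is empty. By Farkas' lemma, an affine function with values in $[0,R]$ on $P_v$ can be written on $Q_v$ as $\langle\beta,\alpha\rangle$, with all entries of $\beta$ in $[0,R]$.

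For $e\in\{0,1\}$, let
$$W_{v,e}=\{(\alpha,\tilde\alpha)\in U_v\times U_{ve}:\ \alpha_0=\tilde\alpha_0,\ \pi_v\alpha=\pi_{ve}\tilde\alpha\}.$$
The orthogonal projector onto $W_{v,e}$ is rational. Clearing denominators and dividing by a power of two multiplies it by some $\lambda\in[\frac12,1]$ and gives a matrix $M_{v,e}$ with dyadic entries in $[-1,1]$.

Take a circuit that reads a leaf $w$ and computes, in stage $i<H$, the matrices $M_{v,0}$ and $M_{v,1}$ for $v=w_1\dots w_i$. Each binary digit of each entry plus one gets its own gate. The number of gates is $S=s^{O(1)}$, and we may assume $S>s$. We apply Lemma 1 with $\eta=1/(28sS^4)$.

Let $\mathcal X$ consist of the pairs $(w,\xi)$ with $w$ a leaf and $\xi\in P_w$. For such a pair, choose $\alpha^i\in Q_{w_1\dots w_i}$ projecting to $\xi$.

Let $\mathcal Y$ consist of the isolating functions $\ell$, each with its leaf $w'$. Choose $\beta^i$ representing $\ell$ on $Q_{w'_1\dots w'_i}$, with entries in $[-2R_i,2R_i]$ and with $\beta^H\ge0$. Choose $\gamma^i$ representing $\ell-R_{i-1}/s$ on the $i$th discarded child, with entries in $[0,R_{i-1}]$. Empty polytopes receive zero vectors. Put
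$$T_i=\langle\alpha^i,\beta^i\rangle,\qquad Z_i=T_{i-1}-(1-\delta_i)T_i-\delta_i\big(R_{i-1}/s+\langle\alpha^i,\gamma^i\rangle\big).$$
Then $T_0=\ell(\xi)$, $T_H\succeq0$ and $\pm T_i\preceq2SR_i$.

To bound $Z_i$, fix the bits $e=w_i$ and $w_i'$. Then $Z_i=\langle u,u'\rangle$, where $u=(\alpha^{i-1},\alpha^i)$, and $u'$ depends only on $\ell$ and has entries bounded by $2R_{i-1}$. Let $v$ and $v'$ be the prefixes of length $i-1$ of $w$ and $w'$. We have $u\in W_{v,e}$. We also have $u'\perp W_{v',e}$, because $u'$ is the difference of two representations of $\ell$. Consequently
$$Z_i=\big\langle u',(M_{v,e}-M_{v',e})\,u/\lambda\big\rangle ,$$
where $\lambda$ belongs to $M_{v,e}$. Expand the two matrices in binary. The digit at gate $g$ has weight at most $2$ and the entries of $u/\lambda$ are at most $2$, so this digit contributes a term bounded by $8R_{i-1}\chi_g$ in the order $\preceq$. Adding the four choices of bits gives $\pm Z_i\preceq8R_{i-1}\Delta_{i-1}$.

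We now use the identity
$$E_{i-1}T_{i-1}-E_iT_i=\delta_iE_{i-1}\Big(\frac{R_{i-1}}s+\langle\alpha^i,\gamma^i\rangle\Big)+E_{i-1}Z_i-\big(E_i-(1-\delta_i)E_{i-1}\big)T_i .$$
By Lemma 1(a) and (b), the last two terms together are $\succeq-14\eta S^2R_{i-1}\Delta_i$. Sum over $i$, and use Lemma 1(c), $H\le S$ and the monotonicity of the $R_i$:
$$\ell(\xi)\succeq E_HT_H+\Big(\frac1s-28\eta S^4\Big)\sum_{j=1}^HR_{j-1}\delta_jE_{j-1}\succeq0 .$$
The factorization theorem concludes the proof. □

## 4 Approximation of the norm constraint

We proceed in two steps. A general theorem builds search trees from local models of a convex function, and adapted cubature then supplies these models for $\|\cdot\|_X^q$.

### 4.1 Amplification Theorem

Let $f:\mathbb R^d\to\mathbb R$ be convex and differentiable, with $f(0)=0$ and $\nabla f(0)=0$. Let $|\cdot|$ be the maximum norm, and let
$$D(x,y)=f(x)-f(y)-\langle\nabla f(y),x-y\rangle$$
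be the Bregman divergence. Hypothesis A2 below is a form of the engulfing property of sections [9]. Rough models of $D(\cdot,z)$, as in A3, also drive the iterative algorithms of [1].

**Theorem 2 (Amplification Theorem).** *Let $\kappa\ge1$ and $c_0$ be constants, and let $s\ge\max(d,2)$. Assume that*

*A1. $2^{-s}\le f(x)\le2^s$ whenever $|x|=1$;*

*A2. $D(x,y)\le\kappa\,(D(x,z)+D(y,z))$ for all $x,y,z$;*

*A3. for all positive integers $B,m$, a circuit with at most $(sBm)^{c_0}$ gates maps each $z\in2^{-B}\mathbb Z^d$ with $|z|\le2^B$ to a rational affine function $\lambda_z$ and a rational system defining a polytope $\mathcal G_z$, such that $g_z(x)=\min\{t:(x,t,u)\in\mathcal G_z\}$ satisfies, for $|x|\le2^B$,*
$$|f(x)-D(x,z)-\lambda_z(x)|\le2^{-B},\qquad|g_z(x)-D(x,z)|\le D(x,z)/m+2^{-B}.$$

*Then, for $0<\epsilon\le\frac12$, the set $\{f\le1\}$ has an $\epsilon$-approximation of size $2^{O(\log^2(s+\log(1/\epsilon)))}$. The implied constant depends only on $\kappa$ and $c_0$.*

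*Proof.* It suffices to find a $3\epsilon$-approximation for $\epsilon\le\frac13$. Here "polynomial" refers to $s+\log(1/\epsilon)$.

*Preliminary bounds.* Taking $z=x$ in A2 gives $D(x,y)\le\kappa D(y,x)$. The convex function $\psi(\tau)=D(y+\tau h,y)$ therefore satisfies $\tau\psi'-\psi=D(y,y+\tau h)\le\kappa\psi$. Hence
$$\tau^{1+\kappa}D(y+h,y)\le D(y+\tau h,y)\le\tau D(y+h,y)\qquad(0\le\tau\le1). \tag{2}$$
By A1 and (2),$$|x|\le2^{O(s)}\quad\text{and}\quad D(x,y)\le2^{O(s)}|x-y|\qquad\text{whenever } f(x),f(y)=O(1). \tag{3}$$

*One round.* The tree is built in rounds. A round has a center $z$ and a radius $r\in[\epsilon,2]$, initially $0$ and $2$. We follow the points $x$ with $f(x)\le2$ and maintain $D(x,z)\le r$ for them. By A2, all centers reached by such points have $f(z)=O(1)$.

The integer $m\ge16$ will be polynomial, and $B$ is then a sufficiently large polynomial. By A3 and (3), the polytope $\mathcal S=\{x:|x|\le2^B,\ g_z(x)\le2r\}$ satisfies
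$$\{D(\cdot,z)\le r\}\subset\mathcal S\subset\{D(\cdot,z)\le3r\}.$$
At the start of the round we impose on $(x,t)$ the constraints
$$x\in\mathcal S,\qquad\lambda_z(x)+g_z(x)-4r/m\le t\le\lambda_z(x)+2r. \tag{4}$$
They hold at $(x,f(x))$ when $D(x,z)\le r$, and they imply
$$-8r/m\le t-f(x)\le3r. \tag{5}$$

A full-dimensional rational polytope with a separation algorithm can be sandwiched, in polynomial time, between concentric homothetic ellipsoids of ratio $d^{O(1)}$ [14, Section 4.6]. We thus compute rational affine coordinates, with origin $o$ and maximum norm $\|\cdot\|$, in which
$$[-1/\rho,1/\rho]^d\subset\mathcal S\subset[-1,1]^d,\qquad \rho=s^{O(1)}.$$
We need two estimates in these coordinates.

First, $D\le6\kappa r$ on $\mathcal S\times\mathcal S$. So (2) gives $D(x,o)\le6\kappa(3\rho)^{1+\kappa}r$ on $[-3,3]^d$, and A2 bounds $D$ between any two points of this cube. Using (2) again,
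$$D(x,y)\le12\kappa^2(3\rho)^{1+\kappa}r\,\|x-y\|\qquad(y\in[-2,2]^d,\ \|x-y\|\le1). \tag{6}$$

Second, let $D(y,z)\le r$ and $\|x'-y\|=T:=2+3\kappa(1+\kappa)$. Points at distance $3$ from $z$ lie outside $\mathcal S$, so convexity gives $D(x',z)\ge r(T-2)/3$. Since $D(x',z)\le\kappa D(x',y)+\kappa^2r$, we get $D(x',y)\ge r$. By (2),
$$D(x,y)\ge(\|x-y\|/T)^{1+\kappa}\,r\qquad(x\in\mathcal S,\ D(y,z)\le r). \tag{7}$$

Take a shift $\theta\in[0,\mu)$ and bisect the cube $[\theta-2,\theta+2]^d$, one coordinate at a time, into cells of side $\mu$. Here $1/\mu$ is a power of two of polynomial magnitude. In each cell, the next center $z'$ is the midpoint rounded to $2^{-B}\mathbb Z^d$. By (3), $\mathcal S$ contains a ball of radius $r2^{-O(s)}$, so this rounding moves the midpoint by at most $\mu/2$ in the norm $\|\cdot\|$. For $\mu$ small enough, (6) gives $D(x,z')\le r/2$ for every followed point $x$ in the cell. The next round has center $z'$ and radius $r/2$.

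*The tree.* After $J=O(\log(1/\epsilon))$ rounds we have $\epsilon\le r<2\epsilon$. We then impose (4) once more and stop. Each node keeps the constraints of its ancestors, and each bisection adds a closed half-space. If a step fails, which can happen only at a node reached by no followed point, we declare the polytope empty. Centers lie on a fixed grid, so bit lengths do not accumulate. We obtain a search tree of polynomial complexity whose leaves contain all points $(x,f(x))$ with $f(x)\le2$.

For $f(y)\le2$, consider the affine function
$$\ell_y(x,t)=t-f(y)-\langle\nabla f(y),x-y\rangle+\epsilon=(t-f(x))+D(x,y)+\epsilon .$$
Put $\sigma=\mu/(4dJ)$, and call $y$ *padded* if it is at distance at least $\sigma$ from every cut on its path. Choose $m\ge9(T/\sigma)^{1+\kappa}$. In a round of radius $r$ on the path of a padded point $y$:

- (5) and A2 give $|\ell_y|\le(4+4\kappa)r$ on the current polytope;
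- (5) and (7) give $\ell_y\ge r/m$ on each discarded child.

On the leaf, $\ell_y\ge\epsilon-8r/m\ge0$. Thus $\ell_y$ is isolating once the complexity parameter is at least $(4+4\kappa)m$.

*Choice of shifts.* Draw the shift of each round independently and uniformly among the $2dJ$ multiples of $2\sigma$ in $[0,\mu)$. Each coordinate of $y$ excludes at most one value per round, so a given $y$ is padded with probability at least $\frac12$.

By (3), there is a set $Y\subset\{f\le2\}$, with $\log|Y|$ polynomial, such that each $x$ with $f(x)\le2$ has $D(x,y)\le\epsilon$ for some $y\in Y$. A union bound gives polynomially many sequences of shifts such that each $y\in Y$ is padded for one of them. Intersect the polyhedra given by Theorem 1 for the corresponding trees, impose $t\le1$, and let $K'$ be the projection on $x$.

Clearly $\{f\le1\}\subset K'$. If $f$ exceeded $1+3\epsilon$ somewhere on $K'$, then by convexity of $K'$ some $x\in K'$ would have $f(x)=1+3\epsilon$. A point $y\in Y$ with $D(x,y)\le\epsilon$ would give $\ell_y(x,t)\le-\epsilon$, which is impossible. Hence $K'\subset\{f\le1+3\epsilon\}\subset(1+3\epsilon)\{f\le1\}$. □

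*Remark 1.* No algebraic structure is involved. Suppose that $d$ is fixed, that the eigenvalues of $\nabla^2f$ lie between two positive constants, and that $f$ and $\nabla f$ can be evaluated to $B$ digits in polynomial time. Then A1 and A2 are immediate. For A3, take the maximum of the tangent planes of $D(\cdot,z)$ on a geometrically graded net around $z$. Every such body $\{f\le1\}$ therefore has $\epsilon$-approximations of size $2^{O((\log\log(1/\epsilon))^2)}$ as $\epsilon\to0$. By contrast, generic polygons need a power of their number of vertices [13].

### 4.2 Adapted cubature

Fix $1<q<\infty$ and put $\varphi(u)=|u|^q$. Its divergence $\Psi_a(v)=\varphi(a+v)-\varphi(a)-\varphi'(a)v$ satisfies, with constants depending only on $q$,
$$\Psi_a(v)\asymp v^2(|a|+|v|)^{q-2}\asymp\big(V(a+v)-V(a)\big)^2,\qquad V(u)=|u|^{q/2}\operatorname{sgn}u. \tag{8}$$
Indeed, the case $a=0$ is trivial and the others reduce to $a=1$. The three functions are then continuous and positive for $v\ne0$, of order $v^2$ at $0$, and of order $|v|^q$ at infinity.

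We shall integrate one variable at a time. The next lemma moves the remaining variables holomorphically without crossing a given hypersurface. It combines cylindrical decomposition [10] with the idea of complex cells [6]. Polynomials are encoded densely.

**Lemma 2.** *Fix $\nu\ge0$. From a nonzero $R\in\mathbb Z[y,x_1,\dots,x_\nu]$, one computes in polynomial time a nonzero $R_0\in\mathbb Z[y]$ and a polynomially bounded $\vartheta$ with the following property. Let $I$ be an interval whose midpoint $y_0$ is at distance at least $\vartheta|I|$ from the complex roots of $R_0$. For almost every $x\in[0,1]^\nu$, there are functions $\Phi(y,x)\in\mathbb C^\nu$ and $J(y,x)$, holomorphic on the disc $|y-y_0|\le4|I|$, such that*

- (a) *for $y\in I$, we have $\Phi\in[0,1]^\nu$, $J>0$ and $\int u(x)\,dx=\int u(\Phi(y,x))J(y,x)\,dx$ for all bounded measurable $u$ on $[0,1]^\nu$;*
- (b) *on the disc, $|\Phi|\le2$ and $|J-1|\le\frac12$, and each factor of $R$, evaluated at $(y,\Phi(y,x))$, stays within relative distance $\frac12$ of its nonzero value at $y_0$.*

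*Proof.* Put $R_\nu=R$. Given $R_j$, view $F_j=x_j(1-x_j)R_j$ as a polynomial in $x_j$, with leading coefficient $c_j$ and roots $r_a$. Take the lowest coefficient, not identically zero, of
$$\prod_{a,b,c,e}\big(T-(r_a+r_b-r_c-r_e)\big).$$
Multiply it by a power of $c_j$ large enough to give a polynomial divisible by $c_j$, and call the result $R_{j-1}$. The displayed product is the characteristic polynomial of a Kronecker sum of companion matrices. As $\nu$ is fixed, all this takes polynomial time.

Where $R_{j-1}\ne0$, the number of vanishing expressions $r_a+r_b-r_c-r_e$ is constant. By continuity of the roots, their pattern is locally constant. Along any holomorphic disc that avoids $R_{j-1}=0$, the roots of $F_j$ are therefore holomorphic. Also, the difference of two *midpoints* $(r_a+r_b)/2$ vanishes either identically or nowhere.

We construct the coordinates $x_j(y)$ of $\Phi$ in turn, keeping $R_j\neq0$ on a disc centered at $y_0$ that shrinks by a polynomial factor at each step. Suppose that $x_1(y),\dots,x_{j-1}(y)$ are constructed and are real for real $y$. Let $0=b_0<\dots<b_l=1$ be the midpoints that lie in $[0,1]$ at $y_0$. Midpoints are permuted by conjugation and never collide, so the $b_i(y)$ remain real and ordered for real $y$. Leaving out the finitely many values $x_j=b_i(y_0)$, write $x_j=(1-\tau)b_i(y_0)+\tau b_{i+1}(y_0)$ with $0<\tau<1$, and set
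$$x_j(y)=(1-\tau)b_i(y)+\tau b_{i+1}(y).$$
Let $J$ be the product over $j$ of the ratios $(b_{i+1}-b_i)(y)/(b_{i+1}-b_i)(y_0)$. Each step is a piecewise affine homeomorphism of $[0,1]$, so Fubini's theorem gives (a).

To control these functions, we use the following bound [15, Theorem 5.1]. If a holomorphic function $g$ on the unit disc has no zero and takes each value at most $p$ times, then $|g'(0)|\le4p|g(0)|$. It follows that $g/g(0)$ is as close to $1$ as we wish on a disc of radius $c/p$, for a suitable constant $c$.

Any one of our differences of midpoints is determined by $y$, the earlier coordinates and $O(\nu)$ roots. These quantities satisfy $O(\nu)$ equations of polynomial degree, which have finitely many solutions for each $y$ wherever the leading coefficients are nonzero. By Bézout's inequality they move on an irreducible algebraic curve of polynomial degree. So the difference is constant or takes each value polynomially many times. After shrinking the disc by a polynomial factor, all nonzero differences stay within any prescribed constant relative distance $\zeta$ of their values at $y_0$.

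Now let $r$ be a root of $F_j$, and let $b$ be the midpoint of $r$ and the root conjugate to it at $y_0$. Then
$$x_j-r=(1-\tau)(b_i-b)+\tau(b_{i+1}-b)+(b-r).$$
At $y_0$ the first two terms are real and do not have opposite signs, while the third is purely imaginary. Hence $x_j-r$ stays within relative distance $\sqrt2\,\zeta$ of its nonzero value at $y_0$. This keeps $R_j\ne0$ and completes the induction.

For small $\zeta$, the case $r=0$ gives $|x_j|\le2$, and we also get $|J-1|\le\frac12$. Finally, the same argument on valency applies to each factor of $R$, and one more shrinking gives (b). □

For polynomials $z$ and $p$, put
$$A=\varphi(z)+\varphi'(z)(p-z),\qquad G=\varphi(p)-A\ge0 .$$

**Lemma 3.** *Fix $N$ and $q$. Given a rational $z\in X_n$, a set $\Omega\subset[0,1]^N$ described by sign conditions on rational polynomials, and integers $B,m$ in unary, one computes in polynomial time rational nodes $t_j\in\Omega$ and weights $\omega_j>0$ such that*
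$$\Big|\sum_j\omega_jA(t_j)-\int_\Omega A\Big|\le2^{-B},\qquad\Big|\sum_j\omega_jG(t_j)-\int_\Omega G\Big|\le\frac1m\int_\Omega G+2^{-B}$$
*for every $p\in X_n$ whose coefficients are bounded by $2^B$.*

*Proof.* We use induction on $N$, the case $N=0$ being trivial. Write $t=(y,x)$ with $y\in[0,1]$. It suffices to find a rule in $y$, with somewhat smaller errors, for the integrals of $A$ and $G$ over the slices of $\Omega$. The induction hypothesis then applies on the slice through each node. Below, $\Lambda$ denotes bounds with polynomial logarithm. An error is *negligible* if it can be made smaller than $2^{-B'}$, for any polynomial $B'$, at polynomial cost.

Apply Lemma 2 to the product of the nonzero polynomials among $z$ and those describing $\Omega$, with denominators cleared. Approximate the roots of $R_0$ and bisect $[0,1]$. At each scale only $O(\vartheta\deg R_0)$ intervals are too close to a root. So polynomially many admissible intervals cover $[0,1]$ up to a set of negligible length, which we discard since $|A|,G\le\Lambda$.

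Split each admissible interval $I$ into $m'$ equal parts, and use on each part a Gauss rule of polynomial order. Rescale $I$ to length one. By Lemma 2(a), it is enough to estimate the errors for $AJ$ and $GJ$ along each curve $y\mapsto(y,\Phi(y,x))$. By Lemma 2(b), membership in $\Omega$ is constant along such a curve. Let $a$ be the value of $z$ on it at $y_0$.

If $z\not\equiv0$, then $|z/a-1|\le\frac12$ on the disc, so powers of $z/a$ are holomorphic there. Thus $AJ$ extends holomorphically with modulus at most $\Lambda$, and its quadrature error is negligible. If $z\equiv0$, then $A=0$.

By homogeneity,
$$GJ=\varpi\,\Psi_a(v),\qquad \varpi=J\,(z/a)^q,\qquad v=(p-z)\,a/z,$$
with $\varpi=J$ and $v=p$ if $z\equiv0$. On $I$ we have $\varpi\asymp1$ and $\varpi'=O(1)$. The function $v$ is holomorphic and bounded by $\Lambda$ on the disc. Let $\bar v=\max_I|v|$. If $\bar v\le2^{-B'}$, then $GJ$ is negligible.

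Otherwise, a Taylor polynomial of polynomial degree $l$ approximates $v$ and $v'$ on $I$ within $\bar v/10$. Markov's inequality gives $|v'|=O(l^2\bar v)$, so $|v|\ge\bar v/2$ on an interval of length at least a constant times $l^{-2}$. By (8) and convexity, $\Psi_a$ is Lipschitz on $[-\bar v,\bar v]$ with constant $O(\Psi_a(\bar v)/\bar v)$. Hence
$$\max_I|(GJ)'|=O\big(l^2\,\Psi_a(\bar v)\big)=O(l^4)\int_IGJ .$$
Gauss weights are positive, so the relative error is $O(l^4/m')$, which is small enough for a polynomial $m'$.

In all cases $AJ$ and $GJ$ are $\Lambda$-Lipschitz. Rounding the nodes and weights to polynomially many digits therefore adds a negligible error. □

### 4.3 Approximation result

We apply Theorem 2 to $f(p)=\|p\|_X^q$ on $X_n$, with the monomial coefficients as coordinates and $s=n^{O(1)}$.

Hypothesis A1 holds because $\Omega$ contains a fixed cube. Expanding in Legendre polynomials on that cube bounds the coefficients of $p$ by $2^{O(n)}\|p\|_X$, and the opposite bound is immediate.

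By (8),
$$D(p,z)\asymp\sum_{|\beta|\le k}\big\|V(D^\beta p)-V(D^\beta z)\big\|_{L^2(\Omega)}^2,$$
so A2 follows from the triangle inequality in $L^2$.

For A3, apply Lemma 3 to each derivative $D^\beta z$, with larger $B$ and $m$. The sums $\sum_j\omega_jA(t_j)$ are affine in $p$, and rounding their coefficients gives $\lambda_z$. Each term $G(t_j)$ is a function $\Psi_a$ of one affine form in $p$. Replace $\Psi_a$ by the maximum of zero and its rounded tangent lines at the points $\pm2^{-B'}(1+1/m')^i$ in the relevant range. There are polynomially many of them. By (2), applied to $\varphi$, this causes a relative error $O(1/m')$ plus a negligible one. The weighted sum of these maxima is $g_z$, and we give each of its auxiliary variables an explicit upper bound. Only polynomially many digits of $q$ are needed, and they can be built into the circuit.

This establishes our main result.

**Theorem 3.** *Fix $N\ge1$, $k\ge0$, a real number $1<q<\infty$, and a set $\Omega\subset[0,1]^N$ with nonempty interior, described by sign conditions on rational polynomials. For all $n\ge2$ and $0<\epsilon\le\frac12$, the $W^{k,q}(\Omega)$ unit ball of the polynomials of degree at most $n$ has an $\epsilon$-approximation of size*
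$$2^{O(\log^2(n+\log(1/\epsilon)))}.$$
*The implied constant depends only on $N$, $k$, $q$ and $\Omega$.*

Lemma 1 is the only step whose cost is not polynomial. We leave open whether the bound can be made polynomial in several variables.

## 5 Consequences for specific spaces

### $X$ is a Lebesgue or Sobolev space with $1<q<\infty$

Replacing $\mathcal B_n$ by the polyhedron of Theorem 3 turns $(\mathrm P_n)$ into a linear program whose inequalities do not depend on $c$, $a_i$ or $b_i$. Its value lies between the values of $(\mathrm P_n)$ for the radii $(1+\epsilon)M$ and $M$. The optimal value is a convex function of the radius. So if some feasible $\hat x\in X_n$ has $\|\hat x\|_X<M$, as assumed in [11], the error is at most
$$\frac{2\epsilon M^2\|c\|_{X'}}{M-\|\hat x\|_X}.$$

For polynomial data, the unknown need not be restricted at all.

**Corollary 1.** *Let $X=L^q(\Omega)$, with $q$ and $\Omega$ as in Theorem 3, and let $c$ and the $a_i$ be integrals against polynomials of degree at most $n$. Then a linear program of the size given in Theorem 3 has its value between the values of* (P) *for the radii $(1+\epsilon)M$ and $M$.*

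*Proof.* The objective and the equalities depend only on the functional that $x$ induces on $X_n$. By the Hahn–Banach theorem, these functionals fill $M\mathcal B^\circ$, where $\mathcal B$ is the $L^{q'}$ ball of $X_n$ and $1/q+1/q'=1$. If $K'$ is an $\epsilon$-approximation of $\mathcal B$, then $(1+\epsilon)(K')^\circ$ is an $\epsilon$-approximation of $\mathcal B^\circ$. By linear programming duality, its size exceeds that of $K'$ by at most one. □

### $X$ is $L^1$ or $L^\infty$

The range of exponents in Theorem 3 cannot be enlarged. We show this with a discrepancy argument of the kind used in communication complexity, together with the classical $L^2$ smoothing of the Radon transform.

**Theorem 4.** *Let $N\ge2$, $n\ge2$ and $q\in\{1,\infty\}$. For $X=L^q([0,1]^N)$, every $\epsilon$-approximation of $\mathcal B_n$ has size at least $c_1\epsilon^{-1/18}$, where $c_1>0$ is an absolute constant.*

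*Proof.* Taking a section, we may assume $N=n=2$. Let $K'$ be an $\epsilon$-approximation of size $r$, with $\epsilon$ small. For $t\in[0,1]^2$ and $(a,b)\in[0,1]\times[-2,2]$, put $h=t_2-at_1-b$, so that $|h|\le3$.

If $q=\infty$, then $1-h^2/9\in K'$, and the inequalities $p(t)\le1+\epsilon$ hold on $K'$.

If $q=1$, then $h^2/\int h^2$ lies in $K'\cap\{\int p=1\}$. Every $p$ in this section has a bounded Lipschitz constant, and its negative part has integral at most $\epsilon/2$. Hence the inequalities $p(t)\ge-C\epsilon^{1/3}$ hold on it.

In both cases we apply the factorization theorem, rescale, and add one nonnegative term. This gives
$$h^2+\delta^2=\sum_{j=1}^{\rho}u_j(t)v_j(a,b),\qquad\rho=r+2,\qquad\delta^2=C'\epsilon^{1/3},$$
with nonnegative factors, which can be chosen semialgebraic. Normalize $\sup u_j=1$, so that $v_j\le10$. Put $\tau=\delta\sqrt{8\rho}$. We may assume $\tau\le\frac12$, since otherwise the claim is clear.

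Call a pair $(t,(a,b))$ *near* if $|h|\le\delta$, and *far* if $\tau\le|h|\le2\tau$. A far pair has $u_jv_j\ge8\delta^2$ for some $j$. It therefore belongs to one of the $O(\rho\log(1/\delta))$ rectangles
$$\{u_j\ge2^{-i}\}\times\{v_j\ge2^{i+2}\delta^2\}.$$
On these rectangles $h^2+\delta^2\ge4\delta^2$, so they contain no near pair.

Let $\omega(h)=\mathbf 1_{\rm far}/(2\tau)-\mathbf 1_{\rm near}/(2\delta)$. The far pairs have total weight $1$. Since $\omega$ has integral zero, $|\hat\omega(\xi)|\le\min(2,4\tau|\xi|)$. The operator with kernel $e^{-i\xi at_1}$ has norm $(2\pi/|\xi|)^{1/2}$ on $L^2(\mathbb R)$. Taking Fourier transforms in $t_2$ and $b$, we obtain
$$\Big|\int\omega(h)F(t)G(a,b)\Big|\le\sup_\xi|\hat\omega(\xi)|\Big(\frac{2\pi}{|\xi|}\Big)^{1/2}\|F\|_2\|G\|_2=O(\sqrt\tau)\,\|F\|_2\|G\|_2 .$$
Each rectangle thus covers far weight $O(\sqrt\tau)$. It follows that $\rho^{5/4}\delta^{1/2}\log(1/\delta)$ is bounded below. Hence $\rho$ is at least a constant times $\delta^{-1/3}$, which is of order $\epsilon^{-1/18}$. □

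On a cube of dimension at least two, the polynomial balls of $L^q$ therefore admit linear approximations of quasi-polynomial size exactly when $L^q$ is reflexive.
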